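# A Short Proof of Sason's Lower Bound for the Poisson Approximation via Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a sum of independent Bernoulli random variables with means $p_1,\dots,p_n$, and let $\lambda=\sum_i p_i>0$. The total variation distance between the distribution of $W$ and the Poisson distribution with mean $\lambda$ is shown to be at least $\sum_i p_i^2/(1+6\lambda)$. The proof writes one bounded test function as a quartic polynomial minus a convex function. It needs only convexity and the first four moments, and it avoids the Chen-Stein method. An algebraic comparison shows that $1/(1+6\lambda)$ is never smaller than the coefficient in the lower bound of Sason (2012), which is defined by a three-parameter optimization. That bound therefore follows at full strength. The ratio of the Barbour-Hall upper bound to the new lower bound is less than 7, and it tends to 1 as $\lambda\to0$.

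## I. Introduction

The number of successes in many independent trials, each unlikely to succeed, is close in distribution to a Poisson random variable. To quantify this, let $X_1,\dots,X_n$ be independent with $X_i\sim\mathrm{Bern}(p_i)$ and $p_i\in[0,1]$, and put

$$W\triangleq\sum_{i=1}^nX_i,\qquad \lambda\triangleq\sum_{i=1}^np_i>0,\qquad \lambda_m\triangleq\sum_{i=1}^np_i^m .$$

This setting is kept throughout the paper. Le Cam [1] bounded the total variation distance between $P_W$ and $\mathrm{Po}(\lambda)$ by $\lambda_2$. Barbour and Hall [2] determined its order of magnitude by the Chen-Stein method:

$$\frac1{32}\min\Big\{1,\frac1\lambda\Big\}\lambda_2\;\le\; d_{\rm TV}(P_W,\mathrm{Po}(\lambda))\;\le\;\frac{1-e^{-\lambda}}{\lambda}\,\lambda_2. \tag{1}$$

The better constant $\frac1{14}$ is mentioned in [3, Remark 3.2.2]; see also [4, Eq. (1.1)].

Sason [5, Theorem 6] improved the coefficient of $\lambda_2$ in the lower bound to a function $K_1(\lambda)$. This theorem is the basis of the second part of [5], and it was published separately as [6, Theorem 2]. The only proof of it that we know is the one in these two papers. It inserts a three-parameter family of functions with Gaussian decay into the Chen-Stein identity, and estimates both sides over several pages.

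The present paper makes two contributions:

- A short proof is given of the lower bound $\lambda_2/(1+6\lambda)$, which we have not found in the literature.
- It is verified that $K_1(\lambda)\le 1/(1+6\lambda)$ for every $\lambda>0$, so Sason's theorem follows.

Several ingredients come from earlier work. The idea of detecting the variance deficit $\lambda-\mathrm{Var}(W)=\lambda_2$ with a bounded function that resembles a parabola near $\lambda$ is from [2]. Fourth moments enter the lower bounds of [3, Chapter 3]. The comparison of $W$ with a Poisson variable on convex functions is classical and follows from the work of Hoeffding [7]; see Daly [8] for extensions and applications to Poisson approximation. Our test function is a rescaled biweight kernel from nonparametric statistics. What is added here is the observation that the error made in truncating the quartic is convex. It therefore has a favorable sign and need not be estimated.

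Section II-A recalls the theorem to be proved. Section II-B states the new results, Section II-C notes some consequences, and Section II-D contains the proofs. The upper bound in (1) is part of Sason's statement and is quoted in [5] from [2]. Its standard proof is included in the Appendix for completeness.

## II. Lower Bounds on the Total Variation Distance for Sums of Independent Bernoulli Random Variables

### A. Review of the Known Bound

For probability mass functions $P,Q$ on $\mathbb N_0\triangleq\{0,1,\dots\}$,

$$d_{\rm TV}(P,Q)\triangleq\frac12\sum_k|P(k)-Q(k)|=\max_{0\le\phi\le1}\sum_k\phi(k)\big(P(k)-Q(k)\big), \tag{2}$$

where the maximum is attained by the indicator of $\{k:P(k)>Q(k)\}$. We write $t_+\triangleq\max\{t,0\}$ and $t_+^2\triangleq(t_+)^2$, and $Z$ denotes a $\mathrm{Po}(\lambda)$ random variable.

The coefficient of [5] is defined as follows. For $\alpha_1,\alpha_2\in\mathbb R$ and $\theta>0$, let

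$$x(u)\triangleq\Big[(\alpha_2-\alpha_1)(\lambda-\alpha_2)+\sqrt{\theta\lambda}\,(\lambda+\alpha_1-2\alpha_2)\,u-\theta\lambda u^2\Big]e^{-u^2}. \tag{3}$$

Let $\{u_i\}$ be the real critical points of $x$, which are described in [5] as the roots of a cubic. Set

$$h\triangleq\frac{3\lambda+(2-\alpha_2+\lambda)^3-(1-\alpha_2+\lambda)^3+|\alpha_1-\alpha_2|\big(2\lambda+|3-2\alpha_2|\big)e^{-(1-\alpha_2)_+^2/(\theta\lambda)}}{\theta\lambda}, \tag{4}$$

$$g\triangleq\max\Big\{\big|(1+\gamma)\lambda+\max_i x(u_i)\big|,\ \big|(2e^{-3/2}+\gamma)\lambda-\min_i x(u_i)\big|\Big\}, \tag{5}$$

where $\gamma\triangleq\sqrt{2/(\theta\lambda e)}\,|\alpha_1-\alpha_2|$. Finally,

$$K_1(\lambda)\triangleq\sup\Big\{\frac{1-h}{2g}:\ \alpha_1\in\mathbb R,\ \alpha_2\le\lambda+\tfrac32,\ \theta>0\Big\}. \tag{6}$$

**Theorem 1** ([5, Theorem 6]). *If $W$ is a sum of independent Bernoulli random variables with means $p_1,\dots,p_n$, and $\lambda=\mathbb E(W)>0$, then*

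$$K_1(\lambda)\sum_{i=1}^np_i^2\;\le\; d_{\rm TV}(P_W,\mathrm{Po}(\lambda))\;\le\;\frac{1-e^{-\lambda}}\lambda\sum_{i=1}^np_i^2 .$$

### B. A Lower Bound in Closed Form

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$d_{\rm TV}(P_W,\mathrm{Po}(\lambda))\;\ge\;\frac1{1+6\lambda}\sum_{i=1}^np_i^2. \tag{7}$$

The quantities (3)–(6) play no part in the proof of Theorem 2. They are needed only for the following comparison.

**Proposition 1.** *For every $\lambda>0$, $\;K_1(\lambda)\le\dfrac1{1+6\lambda}$.*

*Remark 1.* Since $1+6\lambda\le7\max\{1,\lambda\}$, the constant $\frac1{32}$ in (1) can be replaced by $\frac17$. The constant $\frac17$ in [4, Eq. (1.1)] refers to the norm $2d_{\rm TV}$, so it corresponds to $\frac1{14}$ here.

*Remark 2.* The upper bound in (1) divided by the lower bound (7) equals

$$\frac{1-e^{-\lambda}}{\lambda}+6(1-e^{-\lambda}).$$

The table compares this ratio with the earlier ones. Its middle row lists the numerical values reported in [5].

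| Lower bound | $\lambda\to0$ | $\lambda\to\infty$ | All $\lambda>0$ |
|---|---|---|---|
| Barbour and Hall | 32 | 32 | at most 32 |
| Theorem 1 | 1.69 | 10.54 | at most 12.91 |
| Theorem 2 | 1 | 6 | less than 7 |

In particular, (7) is asymptotically exact as $\lambda\to0$. If $\lambda\to\infty$ and $\max_ip_i\to0$, the distance is asymptotic to $\lambda_2/(\sqrt{2\pi e}\,\lambda)$ by [9, Theorem 1.2]. In that regime (7) loses a factor of $6/\sqrt{2\pi e}\approx1.45$.

### C. Consequences for Related Quantities

The bounds of [5] on the relative entropy, Hellinger distance, Bhattacharyya parameter and Chernoff information use $K_1$ only through Theorem 1. They therefore remain valid with $1/(1+6\lambda)$ in place of $K_1(\lambda)$, and no numerical optimization is needed to evaluate them. For example, the Chernoff information satisfies $C(P,Q)\ge-\frac12\log\big(1-d_{\rm TV}(P,Q)^2\big)$ (see [5]), so

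$$C(P_W,\mathrm{Po}(\lambda))\ge-\frac12\log\bigg(1-\frac{\lambda_2^2}{(1+6\lambda)^2}\bigg).$$

For the relative entropy, sharper estimates are available by other methods; see [10].

### D. Proofs

#### 1) Proof of Theorem 2

*Convexity.* For every convex $\psi:\mathbb R\to[0,\infty)$,

$$\mathbb E\,\psi(W)\le\mathbb E\,\psi(Z). \tag{8}$$

Indeed, write $Z=\sum_iZ_i$, where the $Z_i\sim\mathrm{Po}(p_i)$ are independent of each other and of $X_1,\dots,X_n$. For $k\in\mathbb N_0$ we have $\psi(k)\ge\psi(0)+k(\psi(1)-\psi(0))$, with equality at $k=0,1$. Since $X_i$ and $Z_i$ have the same mean, $\mathbb E\,\psi(X_i)\le\mathbb E\,\psi(Z_i)$. The same holds for every translate of $\psi$. Replacing the $X_i$ by the $Z_i$ one at a time, conditionally on the other summands, gives (8).

*Moments.* Let

$$U\triangleq W-\lambda-1,\qquad V\triangleq Z-\lambda-1,\qquad L\triangleq1+6\lambda .$$

A random variable with mean $-1$ and cumulants $\kappa_2,\kappa_3,\kappa_4$ has second moment $1+\kappa_2$ and fourth moment $1+6\kappa_2-4\kappa_3+\kappa_4+3\kappa_2^2$. For $V$, these three cumulants equal $\lambda$. For $U$, adding the Bernoulli cumulants gives

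$$\kappa_2=\lambda-\lambda_2,\qquad\kappa_3=\lambda-3\lambda_2+2\lambda_3,\qquad\kappa_4=\lambda-7\lambda_2+12\lambda_3-6\lambda_4 .$$

Hence

$$\mathbb EV^2-\mathbb EU^2=\lambda_2,\qquad \mathbb EV^4-\mathbb EU^4=L\lambda_2-(4\lambda_3+3\lambda_2^2-6\lambda_4)\le L\lambda_2, \tag{9}$$

because $\lambda_4\le\lambda_3$ and $\lambda_4\le\lambda_2^2$.

*The test function.* The function

$$\phi(y)\triangleq(L-y^2)_+^2=(L-y^2)^2-(y^2-L)_+^2 \tag{10}$$

takes values in $[0,L^2]$. The subtracted term is convex, being the square of a nonnegative convex function. Applying (2), (8) and (9) in turn,

$$\begin{aligned}
L^2\,d_{\rm TV}(P_W,\mathrm{Po}(\lambda))&\ge\mathbb E\,\phi(U)-\mathbb E\,\phi(V)\\
&\ge\mathbb E(L-U^2)^2-\mathbb E(L-V^2)^2\\
&\ge2L\lambda_2-L\lambda_2=L\lambda_2 .
\end{aligned}$$

Dividing by $L^2$ gives (7). ∎

#### 2) Proof of Proposition 1

Fix parameters allowed in (6). With $L=1+6\lambda$, we must show that $(1-h)L\le2g$. Put

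$$r\triangleq\sqrt{\theta\lambda},\qquad a\triangleq\alpha_2-\lambda,\qquad b\triangleq\alpha_1-\alpha_2,\qquad c\triangleq\tfrac32-a\ge0 .$$

The difference of cubes in (4) equals $3c^2+\frac14$. Dropping the last term of the numerator gives

$$4r^2h\ge12\lambda+1+12c^2=2L-(1-12c^2). \tag{11}$$

Next, (3) factors as $x(u)=(a+ru)(b-ru)e^{-u^2}$. This function has a real zero and vanishes at infinity, so it attains its supremum and infimum, necessarily at critical points. Comparing these extrema with $x(0)$ and $x(\pm1)$ in (5), and using $2e^{-1/2}\ge1$, yields

$$g\ge\lambda+ab,\qquad eg\ge\lambda-ab+r^2+r|a-b| . \tag{12}$$

Since $h>0$ and $g>0$, the desired inequality is clear if $h\ge1$ or $2g\ge L$. So assume that $h<1$ and $2g<L$. Then $ab<2\lambda+\frac12$ by (12), and we claim that

$$1-12c^2\le2\lambda+|a-b| . \tag{13}$$

If $c\ge\frac3{10}$, the left side is negative. Otherwise $a>\frac65$, so $b<2\lambda+\frac5{12}$ and

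$$2\lambda+a-b>\tfrac{13}{12}-c\ge1-12c^2,$$

where the last step uses $\frac1{12}+12c^2\ge2c\ge c$. This proves (13).

By (11), $4r^2h\ge1$. Hence $(1-h)^2\le1-h\le4r^2h(1-h)\le r^2$, and so $1-h\le\min\{1,r\}$. Using (11), then (13), and then the sum of the two inequalities in (12),

$$\begin{aligned}
2(1-h)L&\le4r^2h(1-h)+(1-h)(1-12c^2)\\
&\le r^2+2\lambda+r|a-b|\\
&\le(1+e)g\le4g .\qquad∎
\end{aligned}$$

#### 3) Proof of Theorem 1

The lower bound follows from Theorem 2 and Proposition 1. The upper bound is [2, Theorem 1], whose proof is recalled in the Appendix. ∎

#### 4) Relation to the Earlier Proof

In [2], [5] and [6], the test function has the form $\lambda f(k+1)-kf(k)$, where $f$ is a linear function times a Gaussian. Two estimates are then required. The increments of $f$ must be bounded from below in expectation at each sum $W-X_i$, and the supremum of the test function must be bounded from above. These produce $h$ and $g$, respectively, and the parameters remain to be optimized.

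For the function (10), the range is evident, and convexity reduces the expectations to the moment calculation (9). The value of $L$ is read off from that calculation.

## Appendix: The Upper Bound of Barbour and Hall

This is the standard argument of [2], with the increment estimate of Barbour and Eagleson [11]. It is not used for the lower bounds.

Let $\pi_k\triangleq\mathbb P(Z=k)$. For $j\in\mathbb N_0$, set $f_j(0)\triangleq0$ and

$$f_j(k)\triangleq\frac{\pi_j\big(1_{\{j<k\}}-\mathbb P(Z<k)\big)}{k\pi_k},\qquad k\ge1 .$$

From $(k+1)\pi_{k+1}=\lambda\pi_k$ we get $\lambda f_j(k+1)-kf_j(k)=1_{\{k=j\}}-\pi_j$. The ratios

$$\frac{\mathbb P(Z<k)}{k\pi_k}=\sum_{m=1}^k\frac{(k-1)!}{(k-m)!}\lambda^{-m},\qquad\frac{\mathbb P(Z\ge k)}{k\pi_k}=\sum_{m=0}^\infty\frac{(k-1)!}{(k+m)!}\lambda^m$$

are, respectively, increasing and decreasing in $k\ge1$. Thus, for $k\ge1$, we have $f_j(k+1)\le f_j(k)$ whenever $j\ne k$, while

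$$f_k(k+1)-f_k(k)=\frac1\lambda\Big(\mathbb P(Z>k)+\sum_{m=1}^k\frac mk\pi_m\Big)\le\frac{1-e^{-\lambda}}\lambda .$$

Let $f$ be the sum of the $f_j$ over the finite set $\{j:P_W(j)>\pi_j\}$. Then $f(k+1)-f(k)\le(1-e^{-\lambda})/\lambda$ for all $k\ge1$. Since $W_i\triangleq W-X_i$ is independent of $X_i$,

$$\begin{aligned}
d_{\rm TV}(P_W,\mathrm{Po}(\lambda))&=\mathbb E\big[\lambda f(W+1)-Wf(W)\big]=\sum_{i=1}^np_i\,\mathbb E\big[f(W+1)-f(W_i+1)\big]\\
&=\sum_{i=1}^np_i^2\,\mathbb E\big[f(W_i+2)-f(W_i+1)\big]\le\frac{1-e^{-\lambda}}\lambda\,\lambda_2 .\qquad∎
\end{aligned}$$
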